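\documentclass[11pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\mele}{\hat{\theta}_{\mathrm{MELE}}}

\title{Asymptotically optimal non-adaptive white-noise designs\\
for inference via expected log-likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected log-likelihood (EL) speeds up inference in generalized linear
models by substituting a mean for a sum over the presented stimuli. The
resulting error depends on the stimulus sequence, which the experimenter can
design. We determine how small this error can be made by a non-adaptive design
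in which each of the $N$ stimuli is a standard Gaussian vector in $p$
dimensions and the dependence between stimuli is arbitrary. For each integer
$h\ge1$ we construct designs with $O(p^h)$ stimuli that, up to any fixed
relative tolerance, remove the first $2h+1$ Wiener orders from the sampling
variance of every square-integrable function and do not inflate the other
orders. Removing the next order requires $\Omega(p^{h+1})$ stimuli. For
$p\to\infty$ with $p^h\ll N\ll p^{h+1}$, a fixed offset and filter norm, and a
smooth nonlinearity of at most exponential growth, we obtain the exact
asymptotic minimax mean-squared error of the EL and of its gradient. In the
exponential Poisson model with filter norm $B$ and mean count $\lambda$, the
best worst-case risk of the maximum EL estimator in this range is asymptotic to
$(p/N)\big(1/\lambda+\sum_{j>2h}B^{2j}/j!\big)$. The Cram\'er--Rao value is
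attainable if and only if $N$ outgrows every power of $p$. For
$p^h\ll N\ll p^{h+1}$ the designs also give $N$ points on the sphere that
minimize every fixed Riesz, logarithmic or Gaussian energy to within $o(N)$.
\end{abstract}

\section{Introduction}

White-noise stimulation is a standard way to characterize sensory neurons
\citep{chich}. Its appeal is that a receptive field can be read off from a
single average of the stimuli that evoked spikes. In generalized linear models
(GLMs) this shortcut amounts to maximizing an expected log-likelihood (EL), in
which the stimuli actually shown are replaced, in one term, by the ensemble
they were drawn from \citep{pan04,park,rp}. \citet{rp} showed that the EL can
save orders of magnitude in computation. They also calculated its statistical
price in the linear model with independent stimuli. That price arises because a
finite sequence does not represent its ensemble perfectly, and it remains a
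fixed fraction of the total error however long the experiment runs.

Stimuli need not be independent, however. Physiologists have long used
algebraic sequences in the hope of representing white noise better than a
random sample does \citep{rvs}. For a linear neuron it is enough to match the
mean and covariance. For a nonlinear neuron all higher moments matter, and
improving some of them can spoil others. Here we ask how accurate the EL can be
under the best possible sequence. We require that the sequence be drawn before
the experiment and that each stimulus, taken alone, be standard Gaussian in
$\R^p$. We allow any dependence between stimuli.

We answer this question when $p\to\infty$, the offset and filter norm are
fixed, and the number of stimuli satisfies $p^h\ll N\ll p^{h+1}$ for an integer
$h\ge1$. In this range a design can asymptotically remove the error due to all
polynomials of degree at most $2h+1$, at no cost to higher degrees. A count of
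parameters would suggest otherwise: there are about $p^{2h+1}$ such polynomials,
and the stimuli have only $Np$ coordinates. The construction builds each
Gaussian pixel from many bits of one error-correcting code, and cancels the
last odd degree using a graph with no short odd cycles. A matching lower bound
then gives the exact asymptotic error of the EL for canonical GLMs with at most
exponential growth, and the exact asymptotic risk of the maximum EL estimator in
the exponential Poisson model. We do not determine these limits at the
transitions $N\asymp p^h$.

\section{Results}

\subsection{Generalized linear models and white-noise designs}

Let $r_1,\dots,r_N$ be responses that are conditionally independent given the
stimuli $x_1,\dots,x_N\in\R^p$. In a canonical GLM with offset $\theta_0$ and
filter $\theta$, the log-likelihood and the EL are, apart from terms free of
the parameters,
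\begin{align*}
L&=\sum_{n=1}^N(\theta_0+x_n^T\theta)r_n-\sum_{n=1}^NG(\theta_0+x_n^T\theta),\\
\tilde L&=\sum_{n=1}^N(\theta_0+x_n^T\theta)r_n-N\,\E\,G(\theta_0+x^T\theta),
\qquad x\sim\mathcal N(0,I).
\end{align*}
Linear regression has $G(z)=z^2/2$, logistic regression has
$G(z)=\log(1+e^z)$, and the linear-nonlinear-Poisson (LNP) model has
$G(z)=e^z$. The error of the EL,
\begin{equation}\label{delta}
\Delta(\theta)=\tilde L-L=\sum_{n=1}^NG(\theta_0+x_n^T\theta)
-N\,\E\,G(\theta_0+x^T\theta),
\end{equation}
does not involve the responses.

A \emph{design} is a joint distribution of $(x_1,\dots,x_N)$ under which every
$x_n$ is $\mathcal N(0,I)$. Independent sampling and sign-reversed pairs are
examples. All designs lead to the same function $\tilde L$, so the choice of
design has no effect on the cost of the analysis. Expectations below include
the randomness of the design.

Every function $f$ that is square-integrable under $\mathcal N(0,I)$ has an
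orthogonal Wiener expansion $f=\sum_{j\ge0}f_j$. The term $f_j$, of
\emph{order} $j$, is a combination of Hermite polynomials of total degree $j$.
Write $\|f_j\|^2=\E f_j(x)^2$ and $\bar f=N^{-1}\sum_nf(x_n)$. With independent
stimuli every order contributes in full to the sampling error:
\[
N\Var(\bar f)=\Var(f)=\sum_{j\ge1}\|f_j\|^2 .
\]
Throughout, $a\ll b$ means $a/b\to0$. All proofs are in the methods.

\subsection{The number of stimuli needed to remove the low Wiener orders}

Our first result involves no model of the neuron.

\begin{theorem}\label{t1}
Fix an integer $h\ge1$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is a constant $C(h,\eta)$ with the
following property. For all $p$ and all $N\ge C(h,\eta)p^h$, there is a design
such that, for every square-integrable $f$,
\begin{equation}\label{main}
N\Var(\bar f)\le\sum_{j\ge2h+2}\|f_j\|^2+\eta\Var(f).
\end{equation}
\item[(b)] There is a constant $C_h$ such that, for $p\ge2$ and every design,
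some nonzero $f$ of order $2h+2$ satisfies
$N\Var(\bar f)\ge(1-C_hN/p^{h+1})\Var(f)$.
\end{enumerate}
\end{theorem}

Each additional power of $p$ in the length of the experiment therefore buys
exactly two more orders. Part (b) follows from a classical positivity argument
\citep{dgs}. The new content is part (a), which has three ingredients.

First, the dual of a binary BCH code consists of $O(P^h)$ sign vectors of
length $P$ that average every polynomial of degree at most $2h$ exactly. After
randomization, it averages higher-degree terms essentially as well as
independent sampling does.

Second, we give each pixel $s$ of these bits and transform their sum into an
exactly Gaussian variable. The transformation is nearly linear when $s$ is
large. A polynomial in the pixels is then close to a polynomial \emph{of the
same degree} in the bits, with a relative error that does not depend on $p$.
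The remainder is averaged at the ordinary Monte Carlo rate, so $s$ can be held
fixed as $p$ grows.

Third, we remove order $2h+1$. Showing each stimulus together with its negative
would do this, but it would double the contribution of every surviving even
order. Instead we show a group of weakly correlated stimuli. Their correlations
cancel order $2h+1$ exactly and are too small to matter at higher orders.

\subsection{The smallest attainable error of the expected log-likelihood}

Fix $\theta_0$ and the filter norm $B=\|\theta\|_2>0$, and expand
\[
F(z)=G(\theta_0+Bz)=\sum_{j\ge0}a_jH_j(z)
\]
in the orthonormal Hermite polynomials $H_j$. We consider both $\Delta$ and its
gradient in $\theta$. The gradient is what matters for estimation. At the true
parameter,
$\E\|\nabla\tilde L\|_2^2=\E\|\nabla L\|_2^2+\E\|\nabla\Delta\|_2^2$, and the
first term on the right is the same for every design.

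The orders above $2h+1$ cannot all be removed, but a design can still trade
them against one another. To describe the best trade, let
$K(t)=\sum_jc_jt^j$ have summable coefficients $c_j\ge0$, and define
\begin{equation}\label{energy}
\En(K)=\inf\ \frac1m\sum_{a,b=1}^mK(y_a^Ty_b).
\end{equation}
The infimum is over all finite lists of unit vectors $y_1,\dots,y_m$ in any
dimension, so it depends on neither $N$ nor $p$. If $K\ge0$ on $[-1,1]$, a
single vector is optimal and $\En(K)=K(1)$.

\begin{theorem}\label{t2}
Suppose $G$ is continuously differentiable and $|G'(z)|\le Ce^{C|z|}$. Fix
$\theta_0$, $B>0$ and $h\ge1$, and let $p\to\infty$ with
$p^h\ll N\ll p^{h+1}$. Put
\[
K_0(t)=\sum_{j\ge2h+2}a_j^2t^j,\qquad K_1(t)=\sum_{j\ge2h+2}j\,a_j^2t^j .
\]
Then
\begin{align}
\inf_{\mathrm{designs}}\ \sup_{\|\theta\|_2=B}\ \frac1N\,\E\,\Delta(\theta)^2
&\longrightarrow\En(K_0),\label{value}\\
\inf_{\mathrm{designs}}\ \sup_{\|\theta\|_2=B}\ \frac{B^2}{Np}\,
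\E\|\nabla\Delta(\theta)\|_2^2&\longrightarrow\En(K_1).\label{grad}
\end{align}
If $K_i\ge0$ on $[-1,1]$, the corresponding limit is $K_i(1)$. It is then
attained by the designs of Theorem \ref{t1} with $\eta\to0$, which depend on
none of $G$, $\theta_0$ and $B$.
\end{theorem}

In linear regression both kernels vanish. In logistic regression with
$\theta_0=0$, the function $G(z)-z/2$ is even, so both kernels contain only even
powers and are nonnegative.

In the LNP model, let $\lambda=\exp(\theta_0+B^2/2)$ be the mean count per
stimulus. Then $a_j^2=\lambda^2B^{2j}/j!$, and
\begin{equation}\label{lnpk}
K_0(t)=\lambda^2\Big(e^{B^2t}-\sum_{j=0}^{2h+1}\frac{(B^2t)^j}{j!}\Big),\qquad
K_1(t)=\lambda^2B^2t\Big(e^{B^2t}-\sum_{j=0}^{2h}\frac{(B^2t)^j}{j!}\Big).
\end{equation}
Both are nonnegative by Taylor's theorem. One sequence of designs is thus
asymptotically optimal for LNP neurons of every fixed firing rate and filter
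norm. This is useful when many cells view the same stimuli.

\subsection{Accuracy of the maximum expected log-likelihood estimator in the
LNP model}

In the LNP model, maximizing $\tilde L$ over the offset and the filter gives
the spike-triggered average \citep{park,rp}:
\[
\mele=\frac1{N_s}\sum_{n=1}^Nr_nx_n,\qquad N_s=\sum_{n=1}^Nr_n .
\]
We set $\mele=0$ if $N_s=0$. Under any design, the filter block of the inverse
Fisher information is $I/(N\lambda)$. The Cram\'er--Rao value of the
mean-squared error is therefore $p/(N\lambda)$. We compare it with
\[
R_{N,p}=\inf_{\mathrm{designs}}\ \sup_{\|\theta\|_2=B}\E\|\mele-\theta\|_2^2 .
\]

\begin{theorem}\label{t3}
In the LNP model fix $\theta_0$, $B>0$ and $h\ge1$, and let $N,p\to\infty$. Put
$\tau_h=\sum_{j\ge2h+1}B^{2j}/j!$.
\begin{enumerate}
\item[(a)] If $N\gg p^h$, then $\limsup\,(N/p)R_{N,p}\le1/\lambda+\tau_h$.
\item[(b)] If $N\ll p^{h+1}$, then $\liminf\,(N/p)R_{N,p}\ge1/\lambda+\tau_h$.
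\end{enumerate}
In particular, for $p^h\ll N\ll p^{h+1}$,
\[
R_{N,p}\sim\frac pN\Big(\frac1\lambda+\sum_{j\ge2h+1}\frac{B^{2j}}{j!}\Big).
\]
Moreover, $\limsup\,(N/p)R_{N,p}\le1/\lambda$ holds if and only if
$\log N/\log p\to\infty$.
\end{theorem}

The term $1/\lambda$ is spiking noise, and $\tau_h$ is the unavoidable price of
the EL. With independent stimuli, the linearized error of the estimator
contains the whole series $e^{B^2}$ in place of $\tau_h$. For $B=1$ the values
are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
& independent & $p\ll N\ll p^2$ & $p^2\ll N\ll p^3$ & $p^3\ll N\ll p^4$\\
\hline
excess over $1/\lambda$ & $2.72$ & $0.218$ & $0.00995$ & $0.000226$\\
\hline
\end{tabular}
\end{center}
So no design of polynomial length makes the estimator fully efficient, although
the shortfall decreases factorially in $h$.

The lower bounds in Theorems \ref{t2} and \ref{t3} use only the fact that all
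stimuli have norm close to $\sqrt p$. They therefore also apply to any sequence
of $\pm1$ stimuli, including m-sequences, analyzed with the Gaussian EL.

\subsection{Minimal energy on high-dimensional spheres}

A good design spreads its stimuli out, much as repelling charges spread over a
sphere. \citet{ck} call a point set universally optimal if it minimizes the
energy for every potential that is an absolutely monotonic function of the
inner product. Such sets are known only for exceptional $N$ and $p$. Our
designs have this property asymptotically throughout the ranges considered
here. Let $u$ be uniform on the unit sphere of $\R^p$, with first coordinate
$u_1$.

\begin{theorem}\label{t4}
Fix $h\ge1$ and let $p\to\infty$ with $p^h\ll N\ll p^{h+1}$. Let $\varphi$ be a
fixed smooth function on $[-1,1)$ with $\varphi^{(j)}\ge0$ for all $j\ge1$ and
$\varphi(t)=O((1-t)^{-k})$ for some $k\ge0$. Then the minimum over unit vectors
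$\omega_1,\dots,\omega_N\in\R^p$ satisfies
\[
\min\sum_{n\ne n'}\varphi(\omega_n^T\omega_{n'})
=N^2\,\E\varphi(u_1)-N\sum_{j=0}^{2h+1}\frac{\varphi^{(j)}(0)}{j!}+o(N).
\]
A single sequence of point sets attains this expansion for all such $\varphi$.
\end{theorem}

The theorem covers the Riesz potentials $\|\omega-\omega'\|_2^{-s}$ for fixed
$s>0$, the logarithmic potential, and Gaussian potentials. Its lower bound is
an instance of the linear programming bound \citep{yudin,bdhss}. What we add is
that this bound is attained through the term of order $N$.

\section{Conclusion}

We have determined how much a non-adaptive Gaussian design can improve the EL
in high dimensions, when $N$ lies strictly between consecutive powers of $p$.
The first $2h+1$ Wiener orders can be removed when $N\gg p^h$, and the next
cannot when $N\ll p^{h+1}$. For the LNP model the remaining price is a tail of
the exponential series.

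Several ingredients come from earlier work. Randomized orthogonal arrays were
used to remove low-order interactions from Monte Carlo error by \citet{owen}.
The near-binomial weight distribution of BCH codes, which underlies our Lemma
\ref{binary}, goes back to \citet{sid}. The closest construction is that of
\citet{kup}, who combined BCH codes with sums of bits to obtain exact cubature
of degree $2h+1$ on the solid cube with $O(p^h)$ points. For the Gaussian and
the sphere his general construction uses $O(p^{2h-1})$ points. Exact Gaussian
formulas with $O(p^h)$ points exist if negative weights are allowed (see
\citealp{dillon}). With positive weights they are, to our knowledge, known only
for $h\le2$. Theorem \ref{t1} reaches the exponent $h$ for every $h$ with equal
weights, and it controls all higher orders. In exchange, it leaves an
arbitrarily small fraction of the Monte Carlo variance in the low orders, so it
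does not settle the exact cubature problem. The graphs used to cancel the odd
order are those of \citet{alon} and \citet{ak}.

Related questions arise in machine learning. Kernel regression on independent
samples captures only degrees up to $h$ when $N$ lies between $p^h$ and
$p^{h+1}$ \citep{gmmm}. The exponential sum in equation (\ref{delta}) is the
positive random feature estimator of \citet{performer}, whose variance has been
reduced by orthogonal and simplex couplings of at most $p$ vectors at a time
\citep{performer,simplex}. Equations (\ref{value}) and (\ref{lnpk}) give its
optimal asymptotic variance over all couplings, at fixed argument norm, for
$p^h\ll N\ll p^{h+1}$.

Three limitations suggest further work. The constants $C(h,\eta)$ from our proof
are large, and we have not tested the designs at experimental sample sizes. The
limits at $N\asymp p^h$, including the proportional regime $N\asymp p$, remain
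undetermined. Finally, the construction needs each stimulus vector to be freely
selectable. If the vectors are overlapping windows of one movie, the lower
bounds still hold and Theorem \ref{t1} can be applied to whole clips, but we do
not claim that the two then match.

\section{Appendix: methods}

The letters $c$ and $C$ denote positive constants that may change from line to
line. They never depend on $N$ or $p$.

\subsection{A randomized binary design}

Let $q$ be a power of two, and let $\psi(z)=(-1)^{\operatorname{Tr}z}$ be the
canonical additive character of the field $\F_q$. For $\ell\ge1$,
$\alpha\in\F_q$ and $\gamma\in\F_q^\ell$, put
\[
v_\ell(\alpha)=(\alpha,\alpha^3,\dots,\alpha^{2\ell-1}),\qquad
\chi_\gamma(\alpha)=\psi\big(\gamma\cdot v_\ell(\alpha)\big).
\]
We use two classical facts \citep[Chapters 7 and 9]{ms}. The \emph{BCH bound}
says that $\sum_{\alpha\in S}v_\ell(\alpha)\ne0$ for every set $S$ of nonzero
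field elements with $1\le|S|\le2\ell$. The \emph{Weil--Carlitz--Uchiyama
bound} says that $|\sum_{\alpha\in\F_q}\chi_\gamma(\alpha)|\le(2\ell-2)\sqrt q$
for $\gamma\ne0$. Hence
\begin{equation}\label{weil}
\Big|\sum_{\alpha\ne0}\chi_\gamma(\alpha)\Big|\le(2\ell-1)\sqrt q
\qquad(\gamma\ne0).
\end{equation}
For a function $g$ on $\{\pm1\}^P$, write $g(b)=\sum_S\hat g(S)b^S$, where
$b^S=\prod_{i\in S}b_i$.

\begin{lemma}\label{binary}
Fix $h\ge1$ and $\eta>0$. For every $P$ there are random vectors
$b_1,\dots,b_M$, each uniform on $\{\pm1\}^P$, with $P\le M\le CP^h$, such that
for every $g$,
\[
\Var\Big(\sum_{n=1}^Mg(b_n)\Big)\le(1+\eta)M\sum_{|S|>2h}\hat g(S)^2 .
\]
\end{lemma}

\begin{proof}
Let $C_0=C_0(h,\eta)$ be a large integer. Let $q$ be the least power of two
exceeding $C_0P$, and put $Q=q-1$ and $M=q^h$. Sample $\alpha_1,\dots,\alpha_P$
from the nonzero elements of $\F_q$ without replacement. Independently, draw
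$\varepsilon$ uniformly from $\{\pm1\}^P$. For $\gamma\in\F_q^h$, define
$b_{\gamma,i}=\varepsilon_i\chi_\gamma(\alpha_i)$. Each $b_\gamma$ is uniform,
and
\[
\sum_\gamma b_\gamma^S
=M\varepsilon^S\,\mathbf 1\Big\{\sum_{i\in S}v_h(\alpha_i)=0\Big\}.
\]
The variables $\varepsilon^S$ are orthonormal. The variance in question is
therefore $M^2\sum_{S\ne\emptyset}\hat g(S)^2\pi_{|S|}$, where
$\pi_j=\Prob\big(\sum_{i\le j}v_h(\alpha_i)=0\big)$. The BCH bound gives
$\pi_j=0$ for $1\le j\le2h$.

For $2h<j\le P$, orthogonality of characters gives
\[
M\pi_j=1+\binom Qj^{-1}\sum_{\gamma\ne0}e_j(\gamma),
\]
where $e_j(\gamma)$ is the coefficient of $z^j$ in
$\prod_{\alpha\ne0}(1+\chi_\gamma(\alpha)z)$. We have
$|1\pm z|\le\exp(|z|^2/2\pm\operatorname{Re}z)$. By (\ref{weil}), the product
therefore has modulus at most $\exp(Q|z|^2/2+3h\sqrt Q\,|z|)$. Cauchy's
estimate on the circle $|z|=\sqrt{j/Q}$, together with $\binom Qj\ge(Q/j)^j$,
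yields
\[
\binom Qj^{-1}|e_j(\gamma)|\le\Big(\frac jQ\Big)^{j/2}e^{j/2+3h\sqrt j}
\le\Big(\frac{e^{6h+1}j}{Q}\Big)^{j/2}.
\]
If $C_0\ge e^{6h+2}$, the right side decreases in $j$ for $j\le P$. Its maximum
is at $j=2h+1$, so $M\pi_j\le1+C'q^hQ^{-h-1/2}$, with $C'$ depending only on
$h$. This is at most $1+\eta$ when $C_0$ is large.
\end{proof}

\subsection{From bits to Gaussian stimuli}

\begin{lemma}\label{gauss}
Fix $h\ge1$ and $\eta>0$. For every $p$ there is a design of length $M$, with
$p\le M\le Cp^h$, such that for every square-integrable $f$,
\[
M\Var(\bar f)\le\sum_{j>2h}\|f_j\|^2+\eta\Var(f).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the sum of $s$ independent signs divided by $\sqrt s$. Let
$\Lambda$ be its distribution function, with left limits $\Lambda^-$, and let
$U$ be an independent uniform variable on $(0,1)$. With $\Phi$ the standard
normal distribution function, put
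\[
\xi=\Phi^{-1}\big((1-U)\Lambda^-(\sigma)+U\Lambda(\sigma)\big).
\]
Then $\xi$ is exactly standard normal, and $\sigma=\Lambda^{-1}(\Phi(\xi))$. By
the central limit theorem, $\Lambda^{-1}\circ\Phi$ converges pointwise to the
identity as $s\to\infty$. Each moment of $\sigma$ is bounded uniformly in $s$.
Hence $\sigma-\xi\to0$ in $L^r$ for every finite $r$.

Apply Lemma \ref{binary} with $P=sp$ and tolerance $\eta'$. Split each $b_n$
into $p$ groups of $s$ bits. Convert each group into a pixel of $x_n$ as above,
with a fresh $U$ for every pixel of every stimulus. Each $x_n$ is then
$\mathcal N(0,I)$.

Regard $f(x)$ as a function of the bits $b$ and the uniform variables of one
stimulus. Let $g=\E[f\mid b]$, and let $\Pi$ be the orthogonal projection onto
polynomials in $b$ of degree at most $2h$. Given all the bits, the variables
$f(x_n)-g(b_n)$ are independent and centered. Since $\Pi f=\Pi g$,
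\begin{align}
\Var\Big(\sum_nf(x_n)\Big)&\le(1+\eta')M\|g-\Pi g\|^2+M\|f-g\|^2\notag\\
&\le(1+\eta')M\|f-\Pi f\|^2 .\label{proj}
\end{align}

We claim that every $f$ containing only orders $1,\dots,2h$ satisfies
$\|f-\Pi f\|\le\delta_s\|f\|$, where $\delta_s\to0$ and $\delta_s$ does not
depend on $p$. For $I\subseteq\{1,\dots,p\}$, let $\mathcal H_I$ consist of the
functions of the variables belonging to the pixels in $I$ that average to zero
over any one of those pixels. These spaces are mutually orthogonal. Every
monomial $b^S$ lies in one of them, so $\Pi$ maps each $\mathcal H_I$ into
itself. It thus suffices to treat the component of $f$ in a single
$\mathcal H_I$.

That component is a combination of at most $4^h$ orthonormal products
$\prod_{i\in I}H_{k_i}(\xi_i)$, with $k_i\ge1$ and $\sum_ik_i\le2h$. Replacing
each $\xi_i$ by $\sigma_i$ turns such a product into an element of the range of
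$\Pi$. The replacement changes the product by $o(1)$ in $L^2$ as $s\to\infty$.
This is uniform in $p$, because there are only finitely many patterns $(k_i)$.
The Cauchy--Schwarz inequality proves the claim.

For general $f$ it follows that
$\|f-\Pi f\|\le(\sum_{j>2h}\|f_j\|^2)^{1/2}+\delta_s\Var(f)^{1/2}$. Substitute
this in (\ref{proj}), and take $s$ large and $\eta'$ small.
\end{proof}

\subsection{Correlated groups of stimuli and the last odd order}

Call a finite list $Y=(y_1,\dots,y_m)$ of unit vectors in $\R^d$ a
\emph{cluster}, and define
\[
\Gamma_j(Y)=\frac1m\sum_{a,b}(y_a^Ty_b)^j
=\frac1m\Big\|\sum_ay_a^{\otimes j}\Big\|_2^2\in[0,m].
\]
Then $\En(K)=\inf_Y\sum_jc_j\Gamma_j(Y)$. The cluster $Y\otimes Y'$ of all
pairwise tensor products has
$\Gamma_j(Y\otimes Y')=\Gamma_j(Y)\Gamma_j(Y')$.

\begin{lemma}\label{cluster}
Fix $h\ge1$, $\eta>0$ and a cluster $Y$. For all $p$ and all $N\ge Cp^h$ there
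is a design such that, for every square-integrable $f$,
\[
N\Var(\bar f)\le\sum_{j>2h}\Gamma_j(Y)\|f_j\|^2+\eta\Var(f).
\]
The design consists of $\lfloor N/M\rfloor$ independent blocks of length $M$,
followed by fewer than $M$ independent stimuli. Here $p\le M\le Cp^h$, and each
block satisfies the same bound.
\end{lemma}

\begin{proof}
Apply Lemma \ref{gauss} in dimension $pd$ with tolerance $\eta/(2m)$. View its
output as $p\times d$ Gaussian matrices $X_1,\dots,X_{M'}$. A block consists of
the $M=mM'$ vectors $X_ky_a$, each of which is $\mathcal N(0,I)$.

Put $g(X)=\sum_af(Xy_a)$. The function $f_j(Xy_a)$ has order $j$ in $X$, and
Mehler's formula gives
$\E[f_j(Xy_a)f_j(Xy_b)]=(y_a^Ty_b)^j\|f_j\|^2$. Hence
$\|g_j\|^2=m\Gamma_j(Y)\|f_j\|^2$ and $\Var(g)\le m^2\Var(f)$. Lemma
\ref{gauss} applied to $g$ proves the bound for one block, with $\eta/2$ in
place of $\eta$. Variances add over independent blocks. The leftover stimuli
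add at most $(M/N)\Var(f)$ to $N\Var(\bar f)$, and $M/N\le\eta/2$ when $C$ is
large.
\end{proof}

The next cluster comes from the Cayley graphs of \citet{alon} and \citet{ak}.

\begin{lemma}\label{odd}
For every odd $\ell$ and every $\eta>0$ there is a cluster with $\Gamma_j=0$
for all odd $j\le\ell$ and $\Gamma_j\le1+\eta$ for all $j>\ell$.
\end{lemma}

\begin{proof}
Take $q$ large, and split the nonzero elements of $\F_q$ into
$W_\pm=\{\alpha\ne0:\psi(\alpha^{2\ell+1})=\pm1\}$. The indicators of these
sets are $(1\pm\psi(\alpha^{2\ell+1}))/2$. By (\ref{weil}) with $\ell+1$ in
place of $\ell$,
\[
|W_\pm|=q/2+O(\sqrt q),\qquad
\sum_{\alpha\in W_\pm}\chi_\gamma(\alpha)=O(\sqrt q)
\quad\text{for }0\ne\gamma\in\F_q^\ell .
\]
For $\gamma\in\F_q^\ell$, let $y_\gamma$ be the unit vector with entries
$\chi_\gamma(\alpha)\chi_\gamma(\beta)/\sqrt{|W_+||W_-|}$, indexed by
$(\alpha,\beta)\in W_+\times W_-$. Then
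$y_\gamma^Ty_{\gamma'}=\rho(\gamma+\gamma')$, where $\rho(\gamma)$ is the
product of the averages of $\chi_\gamma$ over $W_+$ and over $W_-$. Thus
$\rho(0)=1$, and $|\rho(\gamma)|\le C/q$ otherwise. For $j>\ell$,
\[
\Gamma_j=\sum_\gamma\rho(\gamma)^j\le1+q^\ell(C/q)^{\ell+1}\le1+\eta .
\]
Orthogonality of characters also gives
\[
\Gamma_j=q^\ell\,\Prob\Big(\sum_{i=1}^j
\big(v_\ell(\alpha_i)+v_\ell(\beta_i)\big)=0\Big),
\]
with the $\alpha_i$ and $\beta_i$ independent and uniform on $W_+$ and $W_-$.
Let $j\le\ell$ be odd, and cancel repeated elements in pairs. At most $2\ell$
distinct elements remain, and at least one of them lies in $W_+$. The BCH bound
shows that the sum is nonzero, so $\Gamma_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
Use the cluster of Lemma \ref{odd}, with $\ell=2h+1$, in Lemma \ref{cluster}.
Take tolerance $\eta/2$ in both.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t2}]
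Put $u=\theta/B$. The function $F(u^Tx)$ has $\|f_j\|^2=a_j^2$. In an
orthonormal basis containing $u$, the coordinates of $B\nabla\Delta$ are
centered sums of the functions $(e^Tx)F'(u^Tx)$, one for each basis vector $e$.
Since $F'=\sum_j\sqrt j\,a_jH_{j-1}$, each of the $p-1$ functions with
$e\perp u$ has $\|f_j\|^2=ja_j^2$. The function with $e=u$ has a finite
variance that does not depend on $p$.

Given a cluster $Y$, apply Lemma \ref{cluster} to $Y\otimes Y'$, where $Y'$
comes from Lemma \ref{odd} with $\ell=2h+1$. Let $p\to\infty$ and then
$\eta\to0$. The upper limits in (\ref{value}) and (\ref{grad}) are at most
$\sum_{j\ge2h+2}c_j\Gamma_j(Y)$, with $c_j=a_j^2$ and $c_j=ja_j^2$
respectively. Now take the infimum over $Y$. When $Y$ is a single vector, the
design is that of Theorem \ref{t1}.
\end{proof}

\subsection{Lower bounds for arbitrary designs}

Let $d_j$ be the dimension of the space of spherical harmonics of degree $j$ on
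the unit sphere of $\R^p$. Let $Q_j$ be the Gegenbauer polynomial normalized by
$Q_j(1)=1$. For an orthonormal basis $\{\Psi\}$ of these harmonics, the addition
theorem states that
$\sum_\Psi\Psi(\omega)\Psi(\omega')=d_jQ_j(\omega^T\omega')$ \citep{dgs}. We
have $Q_0=1$, $Q_1=t$ and
\begin{equation}\label{rec}
(j+p-2)Q_{j+1}=(2j+p-2)\,t\,Q_j-jQ_{j-1}.
\end{equation}
By induction, the coefficient of $t^j$ in $Q_j$ is $1+O(1/p)$, and that of
$t^{j-2k}$ is $O(p^{-k})$. Young's inequality then gives, for fixed $j$ and
$\epsilon>0$,
\begin{equation}\label{geg}
|Q_j(t)-t^j|\le\epsilon|t|^j+C_{j,\epsilon}\,p^{-j/2}\qquad(|t|\le1).
\end{equation}
For nonzero stimuli write $\omega_n=x_n/\|x_n\|_2$ and
$t_{nn'}=\omega_n^T\omega_{n'}$.

\begin{proof}[Proof of Theorem \ref{t1}(b)]
Let $j=2h+2$. Each $f_\Psi(x)=\|x\|_2^j\Psi(x/\|x\|_2)$ is a homogeneous
harmonic polynomial. It therefore has order $j$, and its variance is
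$\E\|x\|_2^{2j}$. By (\ref{geg}), $Q_j\ge-Cp^{-h-1}$. The addition theorem and
the Cauchy--Schwarz inequality give
\[
\frac1{d_j}\sum_\Psi N\Var(\bar f_\Psi)
=\frac1N\sum_{n,n'}\E\big[\|x_n\|_2^j\|x_{n'}\|_2^jQ_j(t_{nn'})\big]
\ge(1-CNp^{-h-1})\,\E\|x\|_2^{2j}.\qedhere
\]
\end{proof}

Call a stimulus sequence \emph{regular} if
$\big|\|x_n\|_2-\sqrt p\big|\le p^{1/4}$ for all $n$. If $N\ll p^{h+1}$,
Gaussian concentration and a union bound show that the sequence is regular with
probability $1-o(1)$, uniformly over designs. The supremum over $\theta$ is at
least the average over $\theta=Bu$, with $u$ uniform on the sphere. It thus
suffices to bound this average from below, uniformly over deterministic regular
sequences.

Fix such a sequence. Let $D(u)=\sum_nF(u^Tx_n)$, and let $D_j$ be its harmonic
component of degree $j$. For functions of $u$, the symbol $\|\cdot\|$ denotes
the $L^2$ norm. Let the weights be either $w_j=1$ or $w_j=j$, and put
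$c_j=w_ja_j^2$.

\begin{lemma}\label{lower}
Suppose $N\ll p^{h+1}$. Let $j_0\ge2h+2$ be even with $c_{j_0}>0$, and put
$K^*(t)=\sum_{j\ge j_0}c_jt^j$. For every $\delta\in(0,1)$ there is a $J$ such
that, for all large $p$ and all regular sequences,
\[
\sum_{j=j_0}^Jw_j\|D_j\|^2\ge(1-\delta)\sum_{n,n'}K^*(t_{nn'})-\delta N .
\]
\end{lemma}

\begin{proof}
The degree-$j$ component of $F(u^Tx_n)$ is
$a_{jn}\sqrt{d_j}\,Q_j(u^T\omega_n)$, where
\[
a_{jn}=\E\big[F(\|x_n\|_2u_1)\sqrt{d_j}\,Q_j(u_1)\big].
\]
By the addition theorem, $\|D_j\|^2=\sum_{n,n'}a_{jn}a_{jn'}Q_j(t_{nn'})$.

The variable $\sqrt p\,u_1$ converges in law to $\mathcal N(0,1)$, and
\begin{equation}\label{mgf}
\E\,e^{u^Tz}\le e^{\|z\|_2^2/(2p)}\qquad(z\in\R^p).
\end{equation}
Its moments therefore converge, and its orthonormal polynomials
$\sqrt{d_j}\,Q_j(\cdot/\sqrt p)$ converge coefficientwise to $H_j$. The
function $F$ is continuous and grows at most exponentially. Uniform
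integrability gives $a_{jn}\to a_j$ for fixed $j$, uniformly over $n$ and over
regular sequences. With (\ref{geg}), this shows that for fixed $j\ge j_0$ and
$\epsilon>0$, and all large $p$,
\[
|a_{jn}a_{jn'}Q_j(t)-a_j^2t^j|\le\epsilon\,t^{j_0}+Cp^{-h-1}.
\]
Choose $J$ so that $\sum_{j>J}c_j\le\delta c_{j_0}/2$. Then choose $\epsilon$
so that $\epsilon\sum_{j=j_0}^Jw_j\le\delta c_{j_0}/2$. Summing over $j$, $n$
and $n'$, we obtain
\[
\sum_{j=j_0}^Jw_j\|D_j\|^2\ge\sum_{n,n'}K^*(t_{nn'})
-\delta c_{j_0}\sum_{n,n'}t_{nn'}^{j_0}-CN^2p^{-h-1}.
\]
Every power sum $\sum_{n,n'}t_{nn'}^j$ is nonnegative, so
\begin{equation}\label{dom}
c_{j_0}\sum_{n,n'}t_{nn'}^{j_0}\le\sum_{n,n'}K^*(t_{nn'}).
\end{equation}
Finally, $N^2p^{-h-1}=o(N)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t2}]
Let $K$ be $K_0$ or $K_1$. If $K$ has only odd powers, the cluster $(y,-y)$
gives $\En(K)=0$ and there is nothing to prove. Otherwise let $j_0$ be its
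lowest even power. All terms of $K-K^*$ are odd and have degree below $j_0$.
Tensoring any cluster with that of Lemma \ref{odd}, for $\ell=j_0-1$, shows
that $\En(K)\le\En(K^*)$. Hence $\sum_{n,n'}K^*(t_{nn'})\ge N\En(K)$.

On the sphere, $\Delta(Bu)$ differs from $D(u)$ by a constant. Its mean square
is therefore at least $\sum_{j\ge1}\|D_j\|^2$. The component of
$B\nabla\Delta(Bu)$ orthogonal to $u$ is the spherical gradient $\nabla_SD$,
and
\begin{equation}\label{dir}
\|\nabla_SD\|^2=\sum_jj(j+p-2)\|D_j\|^2\ge p\sum_{j\ge2}j\|D_j\|^2 .
\end{equation}
Apply Lemma \ref{lower} and let $\delta\to0$.
\end{proof}

\subsection{Computing the risk in the LNP model}

Put $\phi(x)=\exp(\theta^Tx-B^2/2)$, and define
\[
Z=\frac1N\sum_n\phi(x_n),\quad
A=\frac1N\sum_n\phi(x_n)(x_n-\theta),\quad
W=\frac1N\sum_n\phi(x_n)\|x_n-\theta\|_2^2 .
\]
Given the stimuli, $N_s$ is Poisson with mean $\mu=N\lambda Z$. Given also
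$N_s\ge1$, the estimator is the mean of $N_s$ independent draws from the
stimuli, with probabilities proportional to $\phi(x_n)$. Consequently
\begin{equation}\label{risk}
\E\big[\|\mele-\theta\|_2^2\mid x_1,\dots,x_N\big]
=B^2e^{-\mu}+\kappa(\mu)\frac{\|A\|_2^2}{Z^2}+\iota(\mu)\frac WZ .
\end{equation}
Here $\iota(\mu)=\E[1/S;\,S\ge1]$ and $\kappa(\mu)=\E[1-1/S;\,S\ge1]$, for $S$
Poisson with mean $\mu$. As $\mu\to\infty$, we have $\mu\iota(\mu)\to1$ and
$\kappa(\mu)\to1$. For all $\mu$,
$1\ge\kappa(\mu)\ge\frac12\Prob(S\ge2)\ge c\min(\mu^2,1)$.

\begin{proof}[Proof of Theorem \ref{t3}(a)]
Fix $\eta,\delta\in(0,1)$ and use the design of Theorem \ref{t1}(a). We have
$\E W=p$ and $\E A=0$. For a unit vector $e\perp\theta$, the function
$\phi(x)e^Tx$ has $\|f_j\|^2=B^{2j-2}/(j-1)!$ for $j\ge1$, and its variance is
$e^{B^2}$. The coordinate along $\theta$ has bounded variance. By (\ref{main}),
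\[
N\,\E\|A\|_2^2\le p(\tau_h+\eta e^{B^2})+C .
\]
By (\ref{risk}), the event $Z\ge1-\delta$ contributes to the risk at most
\begin{equation}\label{good}
\frac pN\cdot\frac{1/\lambda+\tau_h+\eta e^{B^2}+o(1)}{(1-\delta)^2}.
\end{equation}

Now consider the event $Z<1-\delta$. The design has $k=\lfloor N/M\rfloor$
independent blocks, and both $k$ and $M$ tend to infinity. Since $\phi\ge0$,
for large $k$ this event forces at least $\delta k/4$ blocks to have an average
of $\phi$ below $1-\delta/2$. By Chebyshev's inequality, each block does so
with probability at most $C/M$. Since $N\le(k+1)M$,
\[
\Prob(Z<1-\delta)\le2^k(C/M)^{\delta k/4}=o(N^{-3}).
\]
The estimator is either zero or a convex combination of the stimuli, so
\[
\E\|\mele-\theta\|_2^4\le B^4+\sum_n\E\|x_n-\theta\|_2^4\le CNp^2 .
\]
By the Cauchy--Schwarz inequality, the event $Z<1-\delta$ contributes $o(p/N)$.
All of these bounds are uniform in the direction of $\theta$. Let
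$\eta,\delta\to0$ in (\ref{good}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Take any deterministic regular stimulus sequences, one for each $(N,p)$, and
average (\ref{risk}) over $\theta=Bu$. In this proof all expectations and $L^r$
norms refer to $u$.

Apply Lemma \ref{lower} with $F(z)=B^{-1}e^{Bz-B^2/2}$, $w_j=j$ and
$j_0=2h+2$. By (\ref{lnpk}), $K^*\ge0$ and $K^*(1)=\tau_h$. The component of
$A$ orthogonal to $u$ is $N^{-1}\nabla_SD$. Define
\[
V=\frac1N\sum_{j=2h+2}^J\nabla_SD_j,\qquad
\zeta=\frac1{N^2}\sum_{n,n'}t_{nn'}^{2h+2}.
\]
Gradients of harmonics of different degrees are orthogonal, so
$\E[A^TV]=\|V\|^2$. Lemma \ref{lower}, with (\ref{dom}) and the identity in
(\ref{dir}), gives
\begin{equation}\label{vlow}
\frac Np\|V\|^2\ge(1-\delta)\max(\tau_h,\,cN\zeta)-\delta .
\end{equation}
We take $\delta$ small enough that the right side is positive.

Next we deal with the denominator in (\ref{risk}). Treating $Z\ge N^{-1/2}$ and
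$Z<N^{-1/2}$ separately, the bounds on $\kappa$ give
$Z^2/\kappa(\mu)\le(1+o(1))Z^2+o(1)$, uniformly in $u$. A spherical harmonic of
degree $j$ satisfies $\|\Psi\|_{L^4}\le3^{j/2}\|\Psi\|$ in every dimension
\citep{beckner}. The coordinates of $V$ are polynomials of degree at most
$J+1$, so Minkowski's inequality gives $\|V\|_{L^4}\le C_J\|V\|$. Hence
\[
\|ZV\|\le\big(1+C_J\|Z-1\|_{L^4}\big)\|V\| .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{ratio}
\E\Big[\kappa(\mu)\frac{\|A\|_2^2}{Z^2}\Big]
\ge\frac{(\E[A^TV])^2}{\E\big[Z^2\|V\|_2^2/\kappa(\mu)\big]}
\ge\frac{(1-o(1))\|V\|^2}{\big(1+C_J\|Z-1\|_{L^4}\big)^2}.
\end{equation}
Regularity and (\ref{mgf}) imply $\|Z\|_{L^8}\le C$, $\E Z\to1$, and
\[
\E Z^2\le\frac{1+o(1)}{N^2}\sum_{n,n'}e^{B^2t_{nn'}}
\le(1+o(1))\big(1+C\zeta^{1/(2h+2)}\big).
\]

By passing to subsequences we may assume that $\zeta$ converges. If its limit
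is positive, (\ref{vlow}) and (\ref{ratio}) show that $N/p$ times the average
risk tends to infinity. If its limit is zero, then $Z\to1$ in $L^2$, and by
interpolation in $L^4$. The middle term of (\ref{risk}) then has average at
least $(p/N)\big((1-\delta)\tau_h-\delta-o(1)\big)$. Regularity also gives
$W/Z\ge(1-o(1))p$. Since $Z\to1$ in probability, the last term of (\ref{risk})
has average at least $(1-o(1))p/(N\lambda)$. Let $\delta\to0$.
\end{proof}

It remains to prove the last assertion of Theorem \ref{t3}. If
$\log N/\log p\to\infty$, part (a) applies for every $h$, and $\tau_h\to0$.
Otherwise, for some $h$, we have $N\ll p^{h+1}$ along a subsequence. Part (b)
applies along that subsequence, and $\tau_h>0$.

\subsection{Computing the minimal energy}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $T$ be the Taylor polynomial of $\varphi$ at zero of degree $2h+1$, and put
$R=\varphi-T$. Taylor's theorem and the growth assumption give
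\[
0\le R(t)\le Ct^{2h+2}(1-t)^{-k}\qquad(-1\le t<1).
\]
The density of $u_1$ is proportional to $(1-t^2)^{(p-3)/2}$, so
$\E R(u_1)=O(p^{-h-1})=o(1/N)$.

Write $T=\sum_{j=0}^{2h+1}T_jQ_j$. By (\ref{rec}), every power of $t$ is a
nonnegative combination of the $Q_j$. Thus $T_j\ge0$ for $j\ge1$. Also
$T_0=\E T(u_1)$, and $\sum_{j\ge1}T_j=T(1)-T_0$ is bounded. Put
$S_j=N^{-1}\sum_{n,n'}Q_j(t_{nn'})$, which is nonnegative by the addition
theorem. Then
\begin{equation}\label{split}
\sum_{n\ne n'}\varphi(t_{nn'})=N^2T_0-NT(1)+N\sum_{j=1}^{2h+1}T_jS_j
+\sum_{n\ne n'}R(t_{nn'}).
\end{equation}
The last two terms are nonnegative, and $N^2T_0=N^2\E\varphi(u_1)+o(N)$. This
proves the lower bound.

For the upper bound, take designs satisfying (\ref{main}) with $\eta\to0$. By
enlarging $\eta$ we may assume $\eta\ge N/p^{h+1}$. Put $\nu=1/\log(1/\eta)$.
Replace $x_n$ by $x_n'=\sqrt{1-\nu^2}\,x_n+\nu z_n$, where the $z_n$ are
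independent standard Gaussian vectors. By the law of total variance and
Mehler's formula, the new design satisfies
\[
N\Var(\bar f)\le\sum_{j=1}^{2h+1}\big(1-(1-\nu^2)^j\big)\|f_j\|^2
+\sum_{j\ge2h+2}\|f_j\|^2+\eta\Var(f).
\]
Take $\omega_n=x_n'/\|x_n'\|_2$, and apply this bound to
$f(x)=\Psi(x/\|x\|_2)$ for a harmonic $\Psi$ of degree $j\ge1$. The correlation
of $f$ with the order-$j$ function $\|x\|_2^jf(x)$ is
$\E\|x\|_2^j/(\E\|x\|_2^{2j})^{1/2}$, which tends to one. Averaging over an
orthonormal basis of harmonics gives
\[
\E S_j\to0\quad(1\le j\le2h+1),\qquad\E S_{2h+2}\le1+\eta .
\]
The diagonal terms contribute exactly $1$ to $S_{2h+2}$. By (\ref{geg}),
\[
\E\sum_{n\ne n'}t_{nn'}^{2h+2}\le2\eta N+CN^2p^{-h-1}\le C\eta N .
\]

The added noise also separates the points. For $n\ne n'$, condition on
everything except $z_n$. The component of $x_n'$ orthogonal to $x_{n'}'$ is
then a shifted Gaussian vector of scale $\nu$ in dimension $p-1$. Its norm is
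at least $\nu\sqrt p/2$, except with probability $e^{-cp}$. Similarly,
$\|x_n'\|_2\le2\sqrt p$ except with probability $e^{-cp}$. A union bound shows
that, with probability $1-o(1)$, we have $1-t_{nn'}\ge\nu^2/32$ for all
$n\ne n'$.

By Markov's inequality there is a realization with this separation, with
$S_j=o(1)$ for $1\le j\le2h+1$, and with
$\sum_{n\ne n'}t_{nn'}^{2h+2}\le C\eta N$. This choice does not depend on
$\varphi$. For this realization the third term of (\ref{split}) is $o(N)$, and
the fourth is at most $C\eta\log^{2k}(1/\eta)\,N=o(N)$.
\end{proof}

\end{document}
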